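# Minimax Testing versus Minimax Estimation of Maximum Mean Discrepancy over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the standard models, a Hilbertian distance such as the Maximum Mean Discrepancy (MMD) or the $L^2$ distance can be estimated at the same rate at which it can be tested to be zero. We determine how far apart these two problems can be on an arbitrary convex class of distributions. If the likelihood ratios are bounded, then for every bounded kernel the minimax estimation risk exceeds the minimax testing radius by a factor of order at most $n^{1/6}\log^2 n$. Every radial universal kernel on $\mathbb R^d$ attains the exponent $1/6$. Without bounded likelihood ratios, the worst factor is of exact order $\sqrt n$. For the $L^2$ distance on a fixed class, a testing rate $n^{-a}$ implies, up to logarithms, the estimation rate $n^{-b(a)}$ with $b(a)=\max\{a/(2-2a),\,1-1/(4a)\}$. This exponent is optimal for every $a\in(0,1/2)$.

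## 1 Introduction

A bounded measurable positive definite kernel $k$ with reproducing kernel Hilbert space $\mathcal H$ maps a distribution $P$ to its kernel mean $\mu_P=\int k(\cdot,x)\,dP(x)$. Kernel two-sample tests [11] are built on the distance
$$\mathrm{MMD}_k(P,Q)=\|\mu_P-\mu_Q\|_{\mathcal H}.$$
Below, $\rho$ denotes either $\mathrm{MMD}_k$ or the $L^2$ distance between densities. We observe $n$ i.i.d. points from each of two unknown members $P,Q$ of a class $\mathcal P$.

**Estimation of MMD.** The minimax risk is
$$R_n=\inf_{\hat F}\sup_{P,Q\in\mathcal P}\mathbb E\,|\hat F-\rho(P,Q)|.$$
Tolstikhin, Sriperumbudur and Schölkopf [19] identified the rate $n^{-1/2}$ for radial kernels and the class of all smooth densities. General kernels are treated in [6]. The authors of [19] stressed the dependence of the risk on the kernel, the domain and the class. They also conjectured that testing with MMD has the same minimax rate as estimating it.

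**Testing with MMD.** The testing radius $T_n$ is the infimum of all $r>0$ for which some (possibly randomized) test rejects with probability at most $1/4$ when $P=Q$, and at least $3/4$ when $\rho(P,Q)\ge r$. For a convex class of $\rho$-diameter $\Delta$, elementary arguments (Lemma B.1) give
$$T_n/8\le R_n\le \Delta/2\le 2\sqrt n\,T_n. \tag{1}$$
The conjecture holds for the class of all distributions [15]. The relation $R_n\asymp T_n$ is also familiar from the $L^2$ distance on smoothness balls [2, 12, 16], from discrete distributions [4] and from sparse Gaussian means [5]. In these models the lower bound for estimation is inherited from testing. See [14] for a recent account, and for the different behavior of non-Hilbertian distances such as total variation.

For linear functionals, a link between testing and estimation holds on general convex classes [7]. For Hilbertian distances we know of no comparison at that level of generality beyond (1). The closest work is that of Jia and Polyanskiy [13], following [10]. It compares testing with estimation of the whole mean vector, for orthosymmetric convex sets in the Gaussian sequence model.

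**Contributions.** We show that $R_n\asymp T_n$ fails on convex classes, and we find the inequalities that replace it. Theorem 1 improves the factor $\sqrt n$ in (1) to $n^{1/6}\log^2n$ when likelihood ratios are bounded. Theorem 2 shows that both exponents, $1/6$ and $1/2$, are optimal in their settings. Theorem 3 gives the worst estimation exponent compatible with each testing exponent for the $L^2$ distance. The results are stated in Section 2 and proved in Section 3, with supporting proofs in the appendices.

**Notation.** A class $\mathcal P$ is *$B$-dominated* if it has a member $P_0$ with $dP/dP_0\le B$ for all $P\in\mathcal P$. We then identify $P$ with $p=dP/dP_0\in L^2(P_0)$. A *radial universal kernel* on $\mathbb R^d$ has the form
$$k(x,y)=\int_0^\infty e^{-t\|x-y\|^2}d\nu(t),$$
where $\nu$ is a finite non-negative measure with $\nu((0,\infty))>0$. We write $\|\cdot\|$ for Hilbert norms and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Positive constants $c,C$ are absolute unless stated otherwise, and $C_B$ depends only on $B$.

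## 2 Main results

Our main result (proved in Section 3.1) shows that the existence of a good test, of whatever form, forces the existence of a good estimator.

**Theorem 1.** *Let $\rho=\mathrm{MMD}_k$ for a bounded measurable kernel $k$ on any measurable space. Let $\mathcal P$ be convex and $B$-dominated. Then for all $n\ge1$,*
$$R_n\le C_B\,n^{1/6}\log^2(2n)\;T_n .$$

*(a)* The constant does not depend on the kernel, the domain or the class. No smoothness, symmetry or entropy condition is imposed. For example, the theorem covers every convex class of densities on $[0,1]^d$ that is bounded by $B$ and contains the uniform density.

*(b)* If the kernel and a convex class with $\Delta>0$ are held fixed, both $R_n$ and $T_n$ are eventually of order $n^{-1/2}$. This follows from (1) and the rate of the empirical estimator. The hidden constants matter when the bandwidth, the dimension or the class varies with $n$, and Theorem 1 covers all such regimes.

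The next result (proved in Section 3.2) shows that the exponent cannot be lowered and that domination cannot be dropped.

**Theorem 2.** *Let $\rho=\mathrm{MMD}_k$ for any radial universal kernel on $\mathbb R^d$, $d\ge1$, and let $n\ge2$.*

*(i) There is a convex $\frac32$-dominated class of infinitely differentiable densities with $R_n\ge c\,n^{1/6}\,T_n>0$.*

*(ii) There is a convex class of infinitely differentiable densities with $R_n\ge c\,\sqrt n\,T_n>0$.*

The classes in Theorem 2 depend on $n$, as they must by remark (b). For the $L^2$ distance the gap appears in the rates of a single class. Put
$$b(a)=\begin{cases}a/(2-2a),&0<a\le 1/3,\\ 1-1/(4a),&1/3\le a<1/2.\end{cases}$$

**Theorem 3.** *Let $\rho(P,Q)=\|p-q\|_{L^2(P_0)}$ and $a\in(0,1/2)$.*

*(i) If $\mathcal P$ is convex and $B$-dominated by $P_0$, then for all $n,N\ge1$,*
$$R_n\le C_B\log^2(2N)\;T_N\left(1+\frac{\sqrt{NT_N}}{n^{1/4}}+\sqrt{\frac Nn}\right). \tag{2}$$
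*In particular, $T_n=O(n^{-a})$ implies $R_n=O(n^{-b(a)}\log^2n)$.*

*(ii) Let $P_0$ be uniform on $[0,1]$. There is a convex class of densities with values in $[\frac12,\frac32]$, containing $P_0$, for which $T_n=O(n^{-a}\log n)$ and $R_n=\Omega(n^{-b(a)})$.*

*(c)* We have $b(a)<a$ throughout $(0,1/2)$. For instance, up to logarithms, a class can be testable at rate $n^{-1/3}$ and estimable only at rate $n^{-1/4}$, and no dominated convex class with that testing rate is worse.

*(d)* For $a\le1/3$, the exponent agrees with the relation between testing and estimating the whole distribution found in [10, 13]. For $a>1/3$ it is strictly better than that relation gives.

*(e)* All results hold for unequal sample sizes, with $n$ the smaller one. Our procedures use only $n$ points from each sample, and our lower bounds hold with the second distribution known.

## 3 Proofs

On a dominated class both distances have the form $\rho(P,Q)=\|A(p-q)\|$ with $A$ linear. For MMD, $Af=\int k(\cdot,x)f(x)\,dP_0(x)$. For $L^2$, $A=I$.

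We work in finite-dimensional subspaces $V\subset L^2(P_0)$, and $Z$ denotes a standard Gaussian vector in $V$, independent of everything else. Write $\operatorname{mmse}(w\mid\mathcal D)=\mathbb E\|w-\mathbb E[w\mid \mathcal D]\|^2$. For a random vector $\theta\in V$ and a positive definite operator $S$ on $V$, put
$$\Sigma_S=\mathbb E\operatorname{Cov}(\theta\mid\theta+S^{1/2}Z).$$
Then $\Sigma_S\preceq S$ and $\Sigma_S\preceq\operatorname{Cov}\theta$. Also, $\operatorname{tr}(A\Sigma_SA^*)=\operatorname{mmse}(A\theta\mid\theta+S^{1/2}Z)$.

We rely on three propositions, proved in Appendix A. The first turns a test into a bound on the error of Gaussian denoising.

**Proposition 4.** *Let $\mathcal P$ be convex and dominated. Let $\theta$ be a random element of $\mathcal P\cap V$ with finitely many values, all satisfying $\theta\ge\frac12$. For every $S\succ0$ and $N\ge1$,*
$$\operatorname{tr}(A\Sigma_{S/2}A^*)\le C\,T_N^2\left(1+N\sqrt{\operatorname{tr}(S\Sigma_S)}\right).$$

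The second is the central step. It says that, *after a linear map has been subtracted*, multiplying the noise by $\kappa$ multiplies the error by only about $\sqrt\kappa$.

**Proposition 5.** *For each integer $\kappa\ge1$ there is a finitely supported law on $[0,\frac12]$ with the following property. Let $s_1,\dots,s_\kappa$ have this law, and let $\xi_1,\dots,\xi_\kappa$ be copies of a finitely valued random vector $\xi\in V$, all independent. Fix $\theta_0\in V$ and $S\succ0$, and set*
$$\theta=\theta_0+\frac1\kappa\sum_{i=1}^\kappa s_i\xi_i,\qquad r^2=\operatorname{tr}(A\Sigma_SA^*).$$
*Then there is a linear map $L:V\to A(V)$ such that*
$$\operatorname{tr}(LSL^*)\le r^2,\qquad \operatorname{mmse}\big((A-L)\xi\mid \xi+\kappa S^{1/2}Z\big)\le C\kappa\log^4(2\kappa)\,r^2 .$$

The third supplies the hard classes. A *sign space* of dimension $D$ is $\{z\,u(I):u\in\mathbb R^D\}\subset L^2(P_0)$, where $I$ and $z$ are independent and uniform on $\{1,\dots,D\}$ and $\{\pm1\}$ under $P_0$. Its elements have mean zero. Sign spaces built from independent pairs $(I,z)$ are orthogonal.

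**Proposition 6.** *Let $H,r\ge1$ be integers and $0<\varepsilon\le1/(4\sqrt r)$. Let $V_0,\dots,V_r$ be sign spaces built from independent pairs, with dimensions $D_1<\dots<D_r\le D_0=10H^2$. Let $\Pi_l$ be the projection onto $V_1\oplus\dots\oplus V_l$. There is a symmetric convex set $K\subset V_0\oplus\dots\oplus V_r$ with the following properties.*

*1. Every $f\in K$ satisfies $\|f\|_\infty\le\frac12$, $\|f\|\le\sqrt2\,\varepsilon$, and*
$$\|f\|\le C\sqrt r\,\|\Pi_lf\|+C\varepsilon\sqrt{H/D_l},\qquad l=1,\dots,r.$$

*2. There are two priors on $K$, supported on $\{\|f\|=\varepsilon\}$ and $\{\|f\|=\sqrt2\,\varepsilon\}$ respectively, whose mixtures of $(1+f)^{\otimes n}$ are within total variation $\frac12$ for every $n\le H/\varepsilon^2$.*

Finally, we use the method of two fuzzy hypotheses in a simple form. Fix $Q$. Suppose that $\rho(P,Q)\le x$ under one prior on $P$ and $\rho(P,Q)\ge x+s$ under another. If the two laws of the data are within total variation $\frac12$, then
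$$R_n\ge s/4. \tag{3}$$
Indeed, $(\hat F-x)_++(x+s-\hat F)_+\ge s$, and the two laws share mass at least $\frac12$.

### 3.1 Proof of Theorem 1 and of inequality (2)

By (1) we may assume $n\ge3$ and $T:=T_N>0$. For Theorem 1, take $N=n$ and $\kappa=\lceil n^{1/3}\rceil$. For (2), take $\kappa=\lceil NT/\sqrt n\rceil$, which is at most $C_BN$ because $T\le\Delta\le2\sqrt B$. In both cases it suffices to prove
$$R_n\le C_B\,T\left(\sqrt\kappa\,\log^2(2\kappa)+\sqrt{N/n}\right). \tag{4}$$

*Reduction to a finite prior.* The estimators with values in $[0,\Delta]$ form a convex, weakly compact subset of $L^2(P_0^{2n})$. Each risk is convex and weakly lower semicontinuous on this set. By the minimax theorem, it suffices to bound the Bayes risk of an arbitrary finitely supported prior on pairs $(P,Q)$.

Let $\pi$ be the average of the two marginals of this prior. Let $V$ be spanned by $1$ and the support of $\pi$. For $p\sim\pi$, put $\bar p=\mathbb Ep$ and $\xi=p-\bar p$. Define $\theta$ as in Proposition 5 with $\theta_0=(1+\bar p)/2$. Then
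$$\theta=\frac12+\frac1{2\kappa}\sum_{i=1}^\kappa\big[(1-2s_i)\bar p+2s_ip_i\big].$$
Thus $\theta\in\mathcal P$ and $\theta\ge\frac12$. Since $\mathbb E\xi=0$ and $\|p\|^2\le B$, we also have $\operatorname{tr}\operatorname{Cov}\theta\le B/\kappa$.

*Denoising $\theta$.* Let $n'=\lfloor n/3\rfloor$ and $t^2=B/(\kappa^2n')$. Fix $\Lambda\succeq0$ with $\|\Lambda\|_{\rm HS}\le1$, and define $S=\max(t^2I,\Lambda/N)$ eigenvalue by eigenvalue. We claim that
$$\operatorname{tr}(A\Sigma_SA^*)\le C_BT^2. \tag{5}$$

Let $\Lambda'$ retain only the eigenvalues of $\Lambda$ that exceed $Nt^2$. Then $S\preceq t^2I+\Lambda'/N$ and $\operatorname{tr}(\Lambda'S)\le1/N$. For $\lambda>0$, the bound $\Sigma_{\lambda S}\preceq\lambda S$ gives
$$\operatorname{tr}(S\Sigma_{\lambda S})\le t^2\operatorname{tr}\Sigma_{\lambda S}+\lambda/N^2 .$$
Proposition 4, applied to $\lambda S$, therefore yields
$$\operatorname{tr}(A\Sigma_{\lambda S/2}A^*)\le CT^2\left(1+\lambda+Nt\sqrt{\lambda\operatorname{tr}\Sigma_{\lambda S}}\right). \tag{6}$$

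In the case of Theorem 1, take $\lambda=2$. Since $Nt\sqrt{B/\kappa}\le C_B\sqrt n\,\kappa^{-3/2}\le C_B$, we obtain (5).

In the case of (2), we have $A=I$ and $NtT\le C_B$. The quantity
$$\Psi=\sup_{\lambda>0}\frac{\operatorname{tr}\Sigma_{\lambda S}}{T^2(1+\lambda)}$$
is finite, and (6) gives $\Psi\le C_B(1+\sqrt\Psi)$. Hence $\Psi\le C_B$, and (5) follows again.

*Choice of the linear part.* Let $\mathcal L$ be the set of linear maps $L:V\to A(V)$ satisfying
$$\operatorname{mmse}\big((A-L)p\mid p+\sqrt{B/n'}\,Z\big)\le C_B\,\kappa\log^4(2\kappa)\,T^2. \tag{7}$$
The left side is a non-negative quadratic form in $A-L$, so $\mathcal L$ is convex.

We have $\kappa^2S\succeq(B/n')I$, and reducing the noise cannot increase the mmse. Hence, for a suitable constant in (7), Proposition 5 and (5) provide for each $\Lambda$ a map $L\in\mathcal L$ with
$$\operatorname{tr}(L\Lambda L^*)\le N\operatorname{tr}(LSL^*)\le C_BNT^2 .$$
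The left side is convex in $L$ and linear in $\Lambda$, and $\Lambda$ ranges over a compact convex set. The minimax theorem gives a single $L\in\mathcal L$ with
$$\|L^*L\|_{\rm HS}=\max_\Lambda\operatorname{tr}(L\Lambda L^*)\le 2C_BNT^2. \tag{8}$$

*The estimator.* Let $\hat w$ be the Bayes estimator under $\pi$ of $(A-L)p$ from $n'$ observations. By Lemma B.3(i), its mean squared error is at most twice the right side of (7). Each marginal of the prior is at most $2\pi$. Applying $\hat w$ to the first $n'$ points of each sample and subtracting, we obtain a vector $v$ with
$$\mathbb E\|v-(A-L)(p-q)\|\le C_B\sqrt\kappa\,\log^2(2\kappa)\,T .$$
Given $v$, use the remaining points to estimate $\|v+L(p-q)\|$ as in Lemma B.2. By (8), the expected error is at most $C_BT\sqrt{N/n}$. The triangle inequality gives (4). ∎

### 3.2 Proof of Theorem 2

We first reduce to finite sample spaces. An atom of $\nu$ at $0$ does not affect MMD, so we remove it. Then $k>0$, and $k(x,y)\to0$ as $\|x-y\|\to\infty$.

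Given a finite set $\Omega$, assign to its points disjointly supported translates of one smooth, compactly supported density. As the translates move apart, the Gram matrix of their kernel means tends to a positive multiple of the identity. Distributions on $\Omega$ thus correspond to smooth densities whose MMD, after a common rescaling, is between $1$ and $1.1$ times the Euclidean distance of the probability vectors. The two experiments are equivalent, and convexity and likelihood ratios are preserved. Our estimates below allow for the factor $1.1$.

*(i)* Apply Proposition 6 with $r=1$, $\varepsilon=\frac14$, $H=n$ and $D_1=\lceil n^{4/3}\rceil$. Take $P_0$ uniform on the finite set of values of the two pairs $(I,z)$, and let $\mathcal P=1+K$. By (3) with $Q=P_0$, we have $R_n\ge c$ in the scale of $L^2(P_0)$. Differences of densities lie in $2K$, so
$$\|p-q\|\le C\|\Pi_1(p-q)\|+Cn^{-1/6}.$$
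Lemma B.2 gives $T_n\le Cn^{-1/6}+CD_1^{1/4}n^{-1/2}\le Cn^{-1/6}$. Positivity of $T_n$ follows from (1).

*(ii)* We construct mixtures in which one can tell whether two observations come from the same component, but cannot identify that component.

Let $\gamma=1/(100n)$. Choose a finite field $\mathbb F$ so large that $|\mathbb F|\ge100n^2$ and $\eta:=|\mathbb F|^{-(n+1)/2}\le\gamma/(10\sqrt n)$. Let $\mathcal M$ be the set of symmetric $(n+1)\times(n+1)$ matrices over $\mathbb F$. For $M\in\mathcal M$, let $U_M$ be the law of $(x,Mx)$ with $x$ uniform on $\mathbb F^{n+1}$. Its probability vector has Euclidean norm $\eta$. On $\Omega=\mathbb F^{2n+2}\sqcup\mathcal M$, put
$$P_M=(1-\gamma_M)U_M+\gamma_M\delta_M,\qquad \gamma_M=\gamma\,\mathbf 1\{M_{11}=1\}.$$
Let $\mathcal P$ be the convex hull of these laws.

For estimation, let $Q$ correspond to the zero matrix. Take $P=P_M$, with $M$ uniform either on $\{M_{11}=0\}$ or on $\{M_{11}=1\}$. The Euclidean distance is at most $2\eta$ in the first case and at least $\gamma$ in the second.

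Replacing $P_M$ by $U_M$ changes the law of the sample by at most $n\gamma$ in total variation. The first basis vector lies in the span of $x_1,\dots,x_n$ with probability at most $1/|\mathbb F|$. Otherwise there is $w$ with $w_1=1$ and $w^\top x_i=0$ for all $i$. The map $M\mapsto M+ww^\top$ then carries the first prior to the second and preserves every $Mx_i$. So the two laws of the data are within $n\gamma+1/|\mathbb F|\le\frac12$, and (3) gives $R_n\ge\gamma/8$.

For testing, write $P=\sum_M\alpha_MP_M$ and $Q=\sum_M\beta_MP_M$, choosing $\alpha=\beta$ if $P=Q$. The Euclidean distance between $P$ and $Q$ is at most $\gamma\|\alpha-\beta\|+2\eta$. Each observation has a latent label $M$. Two observations $(x,y)$ and $(x',y')$ with labels $M$ and $M'$ satisfy
$$x^\top y'-x'^\top y=x^\top(M'-M)x' .$$
This is always zero if $M=M'$, and is zero with probability at most $2/|\mathbb F|$ otherwise. Hence, with probability at least $1-2n\gamma-4n^2/|\mathbb F|\ge\frac78$, we recover the partition of all $2n$ observations by label.

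This partition determines $\|\hat\alpha-\hat\beta\|$, where $\hat\alpha$ and $\hat\beta$ are the empirical label frequencies. Moreover, $\mathbb E\|\hat\alpha-\alpha\|+\mathbb E\|\hat\beta-\beta\|\le2/\sqrt n$. By Markov's inequality, rejecting when the computed value is at least $16/\sqrt n$ separates $\alpha=\beta$ from $\|\alpha-\beta\|\ge32/\sqrt n$ with errors at most $\frac14$. Therefore $0<T_n\le C\gamma/\sqrt n$. ∎

### 3.3 Proof of Theorem 3

*(i)* Inequality (2) was proved in Section 3.1. For the rate, take $N=\lceil n^{1/(2-2a)}\rceil$ if $a\le\frac13$, and $N=\lceil n^{1/(2a)}\rceil$ otherwise.

*(ii)* Here constants may depend on $a$. Define $\tau,\alpha>0$ by $a=1/(2+\tau)$ and $b(a)=1/(2+\alpha)$. Then $\tau=\alpha/2$ if $\alpha\ge2$, and $\tau=2\alpha/(2+\alpha)$ if $\alpha<2$.

For every sufficiently large $j$, let $K_j$ be given by Proposition 6 with
$$H_j=4^j,\qquad\varepsilon_j=H_j^{-1/\alpha},\qquad r=j,\qquad D_l=4^{j+l}\quad(1\le l\le j).$$
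Build all the sign spaces from independent random variables on $[0,1]$, and let $\mathcal P=1+\operatorname{conv}\bigcup_jK_j$. Applying (3) to the first $j$ with $H_j/\varepsilon_j^2\ge n$ gives $R_n\ge c\,n^{-1/(2+\alpha)}$.

To construct a test, put $\eta=n^{-a}$. There are $O(\log n)$ indices with $\varepsilon_j>\eta$, and for each we choose a projection.

- If $\varepsilon_j/\eta\le2^j$, take $\Pi_l$ for the least $l\ge1$ with $2^l\ge\varepsilon_j/\eta$. Then $\varepsilon_j\sqrt{H_j/D_l}\le\eta$.
- Otherwise, project onto all the sign spaces of block $j$.

In both cases the rank is at most
$$C\min\{H_j\varepsilon_j^2/\eta^2,\;H_j^2\}\le C\eta^{-2\tau}.$$
For $\alpha\ge2$, the last inequality holds because $H_j\varepsilon_j^2=\varepsilon_j^{2-\alpha}\le\eta^{2-\alpha}$. For $\alpha<2$, the first term decreases in $H_j$, the second increases, and they meet at $H_j=\eta^{-\tau}$.

Let $\Pi$ be the sum of these projections. The blocks are orthogonal, and the remaining blocks have radius at most $\sqrt2\eta$. Proposition 6 and Minkowski's inequality therefore give
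$$\|p-q\|\le C\sqrt{\log n}\;\|\Pi(p-q)\|+C\eta\qquad\text{for all }p,q\in\mathcal P .$$
By Lemma B.2, $T_n\le C\eta+C(\log n)^{3/4}\eta^{-\tau/2}n^{-1/2}\le Cn^{-a}\log n$. ∎

## 4 Discussion

The agreement between testing and estimation conjectured in [19] holds in the classical models, but it does not follow from convexity. The largest possible ratio $R_n/T_n$ is $n^{1/6+o(1)}$ under bounded likelihood ratios, and is of order $\sqrt n$ in general.

Two questions remain open. We do not know whether the factor $\log^2n$ is needed; it enters only through Proposition 5. Also, our estimator depends on $\mathcal P$ and is obtained from the minimax theorem. We do not know how to build it efficiently from a given test.

We do not use the proof of Theorem 2 in [19]. Its condition (11) would force $1+\chi^2\le1$ for two distinct laws, and so cannot hold. A dimension-free lower bound on the risk nevertheless follows from (1), which gives $R_n\ge\Delta/(32\sqrt n)$.

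## A Proofs of the propositions

We use a standard consequence of the filtering equation [17, Chapter 8]. Let $\theta\in V$ take finitely many values, let $w$ be a vector-valued function of $\theta$, and let $J\succ0$. Suppose $\mathcal D_u$ consists of some initial data together with $\theta+(uJ)^{-1/2}Z$. Then
$$-\frac{d}{du}\operatorname{mmse}(w\mid\mathcal D_u)=\mathbb E\big\|\operatorname{Cov}(w,\theta\mid\mathcal D_u)\,J^{1/2}\big\|_{\rm HS}^2. \tag{9}$$

### A.1 Proof of Proposition 4

We show that a typical posterior, contracted towards its mean, cannot be distinguished from that mean. Averaging over the noise level is an idea from stochastic localization [8, 9].

Put $\Gamma=\operatorname{tr}(S\Sigma_S)$. Let $u$ be uniform on $[1,2]$, let $\mathcal D=(u,\theta+(S/u)^{1/2}Z)$, and let $\bar\theta=\mathbb E[\theta\mid\mathcal D]$. Let $Y_s=\theta+s^{-1/2}Z'$ be a further observation with independent standard noise, and write $\Sigma(u,s)=\operatorname{Cov}(\theta\mid\mathcal D,Y_s)$.

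For fixed $u$ and $s$, identity (9) with $w=S^{1/2}\theta$ and $J=S^{-1}$ gives
$$-\partial_u\,\mathbb E\operatorname{tr}(S\Sigma(u,s))=\mathbb E\|S^{1/2}\Sigma(u,s)S^{-1/2}\|_{\rm HS}^2\ge\mathbb E\|\Sigma(u,s)\|_{\rm HS}^2 .$$
The inequality follows in an eigenbasis of $S$ from the symmetry of $\Sigma(u,s)$ and $x+1/x\ge2$. Hence $\int_1^2\mathbb E\|\Sigma(u,s)\|_{\rm HS}^2\,du\le\Gamma$ for every $s$. Now integrate (9) in $s$, with $w=\theta$ and $J=I$, to get
$$\mathbb E\big\|\mathbb E[\theta\mid\mathcal D,Y_s]-\bar\theta\big\|^2\le s\Gamma. \tag{10}$$

For $\delta\in(0,1]$, put $\theta_\delta=\bar\theta+\delta(\theta-\bar\theta)$. Both $\bar\theta$ and $\theta_\delta$ belong to $\mathcal P$ and are at least $\frac12$. Draw $X_1,\dots,X_M$ i.i.d. from $\theta_\delta$. Let $\mathrm{KL}_{\mathcal D}$ be the Kullback–Leibler divergence of their law given $\mathcal D$ from $\bar\theta^{\otimes M}$. The chain rule, the bound $\mathrm{KL}\le\chi^2$ and the martingale property give
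$$\mathbb E\,\mathrm{KL}_{\mathcal D}\le2\sum_{j=0}^{M-1}\mathbb E\big\|\mathbb E[\theta_\delta\mid\mathcal D,X_{1:j}]-\bar\theta\big\|^2\le2M\,\mathbb E\big\|\mathbb E[\theta_\delta\mid\mathcal D,X_{1:M}]-\bar\theta\big\|^2 .$$
Apply Lemma B.3(ii) conditionally on $\mathcal D$. Observing $\theta_\delta+Z'/\sqrt{2M}$ is equivalent to observing $Y_s$ with $s=2M\delta^2$. So (10) yields
$$\mathbb E\,\mathrm{KL}_{\mathcal D}\le8M^2\delta^4\Gamma. \tag{11}$$

Fix $T>T_N$ and a test with separation radius $T$ at sample size $N$. Take $M=\ell N$. Run the test on $\ell$ blocks of the $X_i$, against independent samples from $\bar\theta$, and take a majority vote. By Hoeffding's inequality, both error probabilities are at most $e^{-\ell/8}$.

Given $\mathcal D$, let $\pi_1$ be the rejection probability under the mixture and $\pi_0$ the one under $\bar\theta^{\otimes M}$. The squared Hellinger distance is at most the Kullback–Leibler divergence, so $(\sqrt{\pi_1}-\sqrt{\pi_0})^2\le\mathrm{KL}_{\mathcal D}$. Thus $\pi_1\le2e^{-\ell/8}+2\,\mathrm{KL}_{\mathcal D}$. On the other hand,
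$$\pi_1\ge\mathbb P\{\delta\|A(\theta-\bar\theta)\|\ge T\mid\mathcal D\}-e^{-\ell/8}.$$
Together with (11), this gives
$$\mathbb P\{\|A(\theta-\bar\theta)\|\ge T/\delta\}\le3e^{-\ell/8}+16\,\ell^2N^2\delta^4\Gamma .$$

For $x\ge1$, choose $\ell=\lceil\sqrt x\rceil$ and $\delta=x^{-1}(1+N^2\Gamma)^{-1/4}$. The right side is then at most $3e^{-\sqrt x/8}+64x^{-3}$, which is integrable against $x\,dx$. Therefore
$$\mathbb E\|A(\theta-\bar\theta)\|^2\le CT^2\sqrt{1+N^2\Gamma}.$$
The left side is at least $\operatorname{tr}(A\Sigma_{S/2}A^*)$ because $u\le2$. Let $T\downarrow T_N$. ∎

### A.2 Proof of Proposition 5

We isolate a linear term with a signed mixture of Ornstein–Uhlenbeck operators. This device comes from the proof of Pisier's $K$-convexity inequality [18, Chapter 2].

Let $m\ge1$ be the least integer with $4^m\ge\kappa$. By Markov's inequality for polynomials, $|g'(0)|\le4m^2\max_{[0,1/2]}|g|$ whenever $\deg g\le m$. Finite-dimensional duality gives a finitely supported signed measure $\omega$ on $[0,\frac12]$, of total variation $\|\omega\|\le4m^2$, with
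$$\int s^j\,d\omega(s)=\mathbf 1\{j=1\}\qquad(0\le j\le m).$$
For $j>m$ we have $|\int s^jd\omega|\le\|\omega\|2^{-j}\le\|\omega\|/\sqrt\kappa$. We take $|\omega|/\|\omega\|$ as the law of the $s_i$.

By translation, assume $\theta_0=0$. Put $W=S^{1/2}Z$. Let $F(\theta+W)$ be the Bayes estimator of $A\theta$, and let $G=F(\theta+W)-A\theta$, so that $\mathbb E\|G\|^2=r^2$. Define
$$\varphi(W)=\mathbb E[G\mid W],\qquad g(s_i,\xi_i,W)=\mathbb E[G\mid s_i,\xi_i,W]-\varphi(W).$$
By independence, these are the projections of $G$ onto $\kappa+1$ mutually orthogonal subspaces. Hence
$$\mathbb E\|\varphi(W)\|^2+\kappa\,\mathbb E\|g(s_1,\xi_1,W)\|^2\le r^2. \tag{12}$$
Let $\theta_-=\kappa^{-1}\sum_{i\ge2}s_i\xi_i$ and $h(y)=\mathbb E[F(y+\theta_-)-A\theta_-]$. The definition of $g$ reads
$$h(s\xi/\kappa+w)=sA\xi/\kappa+\varphi(w)+g(s,\xi,w). \tag{13}$$

Now suppose we observe $Y=\xi/\kappa+W$. With $W'$ an independent copy of $W$, define
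$$\psi(Y)=\int\mathbb E_{W'}\,h\big(sY+\sqrt{1-s^2}\,W'\big)\,d\omega(s).$$
The argument of $h$ equals $s\xi/\kappa+W_s$, where $W_s=sW+\sqrt{1-s^2}\,W'$. This vector has the law of $W$ and is independent of $\xi$. By (13),
$$\psi(Y)=A\xi/\kappa+\int\mathbb E_{W'}\varphi(W_s)\,d\omega(s)+e,\qquad e=\int\mathbb E_{W'}\,g(s,\xi,W_s)\,d\omega(s).$$
Jensen's inequality and (12) give $\mathbb E\|e\|^2\le\|\omega\|^2r^2/\kappa$.

Let $\varphi=\sum_{j\ge0}\varphi_j$ be the Hermite expansion of $\varphi$ by degree. Its first-degree term is a linear map $\varphi_1(W)=LW$, and
$$\operatorname{tr}(LSL^*)=\mathbb E\|\varphi_1(W)\|^2\le r^2 .$$
Since $\mathbb E_{W'}\varphi(W_s)=\sum_js^j\varphi_j(W)$, the moment conditions on $\omega$ give
$$\int\mathbb E_{W'}\varphi(W_s)\,d\omega(s)=LW+e',\qquad\mathbb E\|e'\|^2\le\|\omega\|^2r^2/\kappa .$$
Consequently,
$$\kappa\big(\psi(Y)-LY\big)=(A-L)\xi+\kappa(e+e').$$
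The left side is a function of $\kappa Y=\xi+\kappa S^{1/2}Z$. As an estimator of $(A-L)\xi$, it has mean squared error at most $4\kappa\|\omega\|^2r^2\le64\,\kappa m^4r^2$. ∎

### A.3 Proof of Proposition 6

Let $J=\lceil400e^{2H}\rceil$. For $0\le l\le r$ and $1\le j\le2J$, choose $u_{l,j}$ independently and uniformly among the $\pm1$-valued elements of $V_l$. Put
$$f_j=\frac{\varepsilon}{\sqrt r}\sum_{l=1}^ru_{l,j}+\varepsilon\,\mathbf 1\{j>J\}\,u_{0,j},\qquad K=\operatorname{conv}\{\pm f_j\}.$$
Then $\|f_j\|_\infty\le\frac12$. The norm $\|f_j\|$ equals $\varepsilon$ for $j\le J$ and $\sqrt2\varepsilon$ for $j>J$. We show that the remaining claims hold together with positive probability.

*Property 2.* We use a soft covering argument [20]. It suffices to take $n=\lfloor H/\varepsilon^2\rfloor$. Let $M_0$ and $M_1$ be the averages of $(1+f_j)^{\otimes n}$ over $j\le J$ and over $j>J$. By independence,
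$$\mathbb E\|M_i-\mathbb EM_i\|_{L^2(P_0^n)}^2\le(1+2\varepsilon^2)^n/J\le1/400 .$$
So, with probability at least $\frac45$, the two distances $\mathrm{TV}(M_i,\mathbb EM_i)$ sum to at most $\frac14$.

To compare $\mathbb EM_0$ with $\mathbb EM_1$, condition on the component $g$ in $V_1\oplus\dots\oplus V_r$, which has the same law in both. Let $u,u'$ be independent copies of $u_{0,1}$. Ingster's second moment computation [12] gives
$$1+\chi^2\Big(\mathbb E_u(1+g+\varepsilon u)^{\otimes n}\,\Big\|\,(1+g)^{\otimes n}\Big)=\mathbb E\Big(1+\varepsilon^2\!\int\frac{uu'}{1+g}\,dP_0\Big)^n\le e^{2n^2\varepsilon^4/D_0}\le e^{1/5}.$$
Here the integral is a sum of $D_0$ independent signs with weights at most $2/D_0$. Thus $\mathrm{TV}(\mathbb EM_0,\mathbb EM_1)\le\frac14$, and Property 2 holds with probability at least $\frac45$.

*Property 1.* We use the restricted isometry property [1, Theorem 5.2]. Let $U$ be a $D\times2J$ matrix with independent uniform entries $\pm D^{-1/2}$. With probability at least $1-2e^{-cD}$,
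$$\tfrac12\|x\|\le\|Ux\|\le\tfrac32\|x\|$$
for all $x$ with at most $cD/\log(2eJ)$ non-zero coordinates. Note that $\log(2eJ)\le CH$.

The maps $U_lx=\sum_jx_ju_{l,j}$ are matrices of this kind. Each dimension occurs at most twice among the $D_l$. So for a large absolute constant $C_1$, with probability at least $\frac12$ the property holds for all $l$ with $D_l>C_1H$. If $D_l\le C_1H$, the required inequality is immediate from $\|f\|\le\sqrt2\varepsilon$.

Otherwise, the property holds at an integer sparsity $s\ge cD_l/H$ for every $U_{l'}$ with $D_{l'}\ge D_l$. Write $f=\sum_jx_jf_j$ with $\|x\|_1\le1$. As in [3], split $x$ into groups $x^{(0)},x^{(1)},\dots$ of $s$ coordinates, in decreasing order of magnitude. Then $\sum_{i\ge1}\|x^{(i)}\|\le s^{-1/2}$, and so $\|x^{(0)}\|\le2\|U_lx\|+3s^{-1/2}$.

For every such $l'$, and every $x'$ obtained from $x$ by setting some coordinates to zero,
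$$\|U_{l'}x'\|\le\tfrac32\big(\|x^{(0)}\|+s^{-1/2}\big)\le3\|U_lx\|+6s^{-1/2}.$$
By orthogonality, $\|f-\Pi_lf\|\le\sqrt2\,\varepsilon\,(3\|U_lx\|+6s^{-1/2})$. Since $\varepsilon\|U_lx\|\le\sqrt r\,\|\Pi_lf\|$, Property 1 follows. ∎

## B Auxiliary results

**Lemma B.1.** *The inequalities (1) hold for every convex class.*

*Proof.* If $r>8R_n$, thresholding a nearly minimax estimator at $r/2$ gives a valid test, by Markov's inequality. The constant estimator $\Delta/2$ gives the second inequality.

For the third, take $P,Q\in\mathcal P$ and put $\bar P=(P+Q)/2$ and $P'=\bar P+(P-Q)/(4\sqrt n)$. Then $\chi^2(P'\|\bar P)\le1/(4n)$. The $n$-fold products are therefore within total variation $\frac12\sqrt{e^{1/4}-1}<\frac12$. Hence $T_n\ge\rho(P,Q)/(4\sqrt n)$. ∎

The next lemma is the usual analysis of a quadratic statistic.

**Lemma B.2.** *Let $p,q\le B$ be densities with respect to $P_0$. Let $\Pi$ be the projection onto a finite-dimensional $V\subset L^2(P_0)$, let $L$ be a linear map from $V$ to a Hilbert space, and let $v$ be a vector in that space. From $2M$ observations of each density, $\|v+L\Pi(p-q)\|$ can be estimated with expected error at most $(6B\|L^*L\|_{\rm HS}/M)^{1/2}$.*

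*Consequently, if all densities in $\mathcal P$ are at most $B$ and $\rho(P,Q)\le\beta\|\Pi(p-q)\|+\eta$ on $\mathcal P$, then $T_n\le\eta+C_B\,\beta\,(\dim V)^{1/4}n^{-1/2}$ for $n\ge2$.*

*Proof.* For an orthonormal basis $(e_i)$ of $V$, let $\Phi(x)=\sum_ie_i(x)e_i$. Under $p$, it has mean $\Pi p$ and covariance at most $BI$. Let $\Phi_1,\Phi_2$ be the differences of the sample means of $\Phi$ on the two halves of the data, and put $U=\langle v+L\Phi_1,v+L\Phi_2\rangle$.

The two factors are independent, with mean $y=v+L\Pi(p-q)$. Their covariance has Hilbert–Schmidt norm at most $\gamma=2B\|L^*L\|_{\rm HS}/M$. Hence $\mathbb EU=\|y\|^2$ and $\operatorname{Var}U\le2\gamma\|y\|^2+\gamma^2$. Also,
$$\big|\sqrt{U_+}-\|y\|\big|\le\min\Big\{\big|U-\|y\|^2\big|/\|y\|,\;\big|U-\|y\|^2\big|^{1/2}\Big\}.$$
Use the first bound if $\|y\|^2>\gamma$ and the second otherwise. The expected error is at most $\sqrt{3\gamma}$. For the last claim, take $v=0$ and $L=\beta I$, and threshold the estimator. ∎

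The last lemma lets us pass between samples and Gaussian noise. Write $\mathbb V(w)=\mathbb E\|w-\mathbb Ew\|^2$.

**Lemma B.3.** *Let $p\in V$ be a random density with finitely many values, and let $w$ be a vector-valued function of $p$. Given $p$, let $X_1,\dots,X_M$ be i.i.d. from $p$.*

*(i) If $p\le B$, then $\operatorname{mmse}(w\mid X_{1:M})\le2\operatorname{mmse}(w\mid p+\sqrt{B/M}\,Z)$.*

*(ii) If $p\ge\frac12$, then $\mathbb V(\mathbb E[w\mid X_{1:M}])\le2\,\mathbb V(\mathbb E[w\mid p+Z/\sqrt{2M}])$.*

*Proof.* Let $\mathcal D$ consist of a sample of independent $\mathrm{Poisson}(\lambda)$ size together with $p+\tau^{-1/2}Z$, the latter being absent when $\tau=0$. Put
$$f(\lambda,\tau)=\operatorname{mmse}(w\mid\mathcal D),\qquad \bar p(x)=\mathbb E[p(x)\mid\mathcal D],\qquad g(x)=\operatorname{Cov}(w,p(x)\mid\mathcal D).$$

One additional observation $X$ has conditional density $\bar p$. By Bayes' rule it moves the posterior mean of $w$ by $g(X)/\bar p(X)$, with $0/0=0$. Differentiating the Poisson weights gives the first identity below, and (9) gives the second:
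$$-\partial_\lambda f=\mathbb E\int\frac{\|g\|^2}{\bar p}\,dP_0,\qquad-\partial_\tau f=\mathbb E\int\|g\|^2\,dP_0 .$$
Both right sides are continuous in $(\lambda,\tau)$, since the prior is finite and $\|g\|\le2\max\|w\|\,\bar p$.

If $p\le B$, then $f$ is non-increasing along the segment from $(0,M/B)$ to $(M,0)$. Hence $f(M,0)\le f(0,M/B)$. If $p\ge\frac12$, the same argument gives $f(M,0)\ge f(0,2M)$.

It remains to pass to a fixed sample size. The sequence $\operatorname{mmse}(w\mid X_{1:j})$ is non-negative and non-increasing in $j$. The sequence $\mathbb V(\mathbb E[w\mid X_{1:j}])=\mathbb V(w)-\operatorname{mmse}(w\mid X_{1:j})$ is non-negative and non-decreasing. Since $M$ is a median of $\mathrm{Poisson}(M)$, the value of either sequence at $j=M$ is at most twice its Poisson average. Both claims follow. ∎
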